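# GLOBAL SOLVABILITY IMPLIES GLOBAL UNIQUENESS FOR AUTOMORPHISMS OF SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gowda and Sznajder proved that global uniqueness, global solvability, and the $\mathbf R_0$-property of a linear complementarity problem coincide for algebra automorphisms of the Lorentz space and for quadratic representations. We prove that they coincide for every transformation in the closure of the automorphism group of an arbitrary symmetric cone. Within this class, they are also equivalent to the solution map being single-valued and globally Lipschitz, and to a factorization $P_a\exp(D)P_a$, where $a$ is interior to the cone and $D$ is a derivation of spectral radius less than $\pi$. This answers the questions of Gowda and Sznajder on algebra automorphisms and cone automorphisms.

**Key Words.** Euclidean Jordan algebra, symmetric cone, cone automorphism, derivation, $\mathbf R_0$-property, **Q**-property, **GUS**-property, Lipschitz continuity.

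**Mathematics Subject Classification.** Primary 90C33, 17C55; Secondary 17C30, 15B48.

## 1. Introduction

Let $V$ be a Euclidean Jordan algebra and $K$ its cone of squares. A linear transformation $L$ on $V$ and a vector $q\in V$ define the *linear complementarity problem* $\mathrm{LCP}(L,K,q)$, which asks for an $x$ with
$$x\in K,\qquad Lx+q\in K,\qquad \langle Lx+q,x\rangle=0 .$$
One says that $L$ has the **Q**-property if this problem is solvable for every $q$, the **GUS**-property if it is uniquely solvable for every $q$, and the $\mathbf R_0$-property if it has no nonzero solution for $q=0$.

These three properties differ in general. Murty [11] showed that **Q** and $\mathbf R_0$ agree for nonnegative matrices on $R^n_+$. For the group $Aut(K)$ of linear maps of $K$ onto itself, and for its closure, the following results are known.

(1) On the space $\mathcal S^n$ of real symmetric matrices, let $M_A(X)=AXA^T$. Its **GUS**- and $\mathbf R_0$-properties are equivalent to positive definiteness of $A$ or $-A$ (Bhimasankaram et al. [4]; Gowda, Song, and Ravindran [6]). The **Q**-property was added to this list by Sampangi Raman [14] for symmetric $A$, by Balaji and Parthasarathy [2] for normal $A$, and by Balaji [1] in general. Lipschitz continuity of the solution map of $M_A$ implies **GUS** [3].

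(2) For algebra automorphisms of the Lorentz space $\mathcal L^n$, the three properties are equivalent to $-1$ not being an eigenvalue (Gowda and Sznajder [7, Theorem 5.1]). For all automorphisms of the Lorentz cone, **Q** and $\mathbf R_0$ are equivalent (Mondal and Balaji [10]).

(3) For a quadratic representation $P_a$, the three properties are equivalent to positive definiteness of $P_a$. This is due to Malik and Mohan [9] on $\mathcal L^n$ and to Gowda and Sznajder [7, Theorem 6.5] on any $V$.

Items (1) and (2) concern particular algebras, and item (3) concerns self-adjoint transformations. Gowda and Sznajder asked whether, on a general $V$, **GUS** and $\mathbf R_0$ agree for algebra automorphisms, and whether **Q** and $\mathbf R_0$ agree for cone automorphisms. Our main result, Theorem 7.1, answers both questions affirmatively and gives more:

*Let $V$ be any Euclidean Jordan algebra and $L\in\overline{Aut(K)}$. Then the **Q**-, $\mathbf R_0$-, **P**-, and **GUS**-properties of $L$ are equivalent. They hold if and only if $L=P_a\exp(D)P_a$ for some $a$ in the interior of $K$ and some derivation $D$ of spectral radius less than $\pi$. In that case, the solution of $\mathrm{LCP}(L,K,q)$ is a globally Lipschitz function of $q$.*

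Such an $L$ is not monotone when the spectral radius of $D$ exceeds $\pi/2$, so the usual route to uniqueness and Lipschitz continuity is not available. Our proofs do not use the classification of simple algebras.

Sections 2 and 3 contain background and reduction lemmas. The rest of the paper is arranged as follows.

- In Section 4, we prove that **Q** implies $\mathbf R_0$ in $Aut(K)$, by reduction to a face of rank two.
- In Section 5, we determine the algebra automorphisms with the $\mathbf R_0$-property and obtain the factorization.
- In Section 6, we show that for $L\in Aut(K)\cap\mathbf R_0$ the inverses of $L+P_b$ exist and are uniformly bounded as $b$ ranges over the interior of $K$.
- In Section 7, we deduce the main theorem and recover the two theorems of [7] quoted above.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebras

The facts in this subsection can be found in Faraut and Korányi [5, Chapters II–IV]. Let $V$ have rank $r$ and unit $e$. We write $x\ge0$ for $x\in K$ and $x>0$ for $x$ in the interior of $K$.

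If $x,y\geq 0$, then $\langle x,y\rangle=0$ is equivalent to $x\circ y=0$, and in this case $x$ and $y$ have spectral decompositions in a common Jordan frame [8]. So the complementarity problem does not depend on which associative inner product is chosen. We always take $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The primitive idempotents then form a compact set of unit vectors.

The *rank* of $x$ is the number of its nonzero eigenvalues. Its *support*, $\operatorname{supp}x$, is the sum of the corresponding idempotents. Put
$$L_xy=x\circ y,\qquad P_x=2L_x^2-L_{x^2}.$$
The map $P_x$ is self-adjoint and sends $K$ into $K$, and onto $K$ when $x$ is invertible. If $v$ has rank one, then $P_vx=\langle v,x\rangle v$.

An idempotent $f$ splits $V$ orthogonally into the eigenspaces $V(f,1)$, $V(f,\frac12)$, $V(f,0)$ of $L_f$. We write $V_f=V(f,1)$, so that $V(f,0)=V_{e-f}$. The space $V_f$ is a subalgebra with unit $f$ and cone
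$$K_f=K\cap V_f=\{x\ge0:\langle x,e-f\rangle=0\},$$
and $P_f$ is the orthogonal projection onto it. If $V$ is simple, so is $V_f$. For any $x$, the range of $P_x$ is $V_{\operatorname{supp}x}$.

The map $x\mapsto 2L_x|_{V(f,1/2)}$ is a unital Jordan homomorphism from $V_f$ to the self-adjoint operators on $V(f,\frac12)$ [5, Section IV.4]. In particular, $L_x$ is invertible on $V(f,\frac12)$ when $x$ is interior to $K_f$.

A Jordan frame $\{c_1,\dots,c_r\}$ gives the Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. If $b=\sum\lambda_ic_i$, then $P_b$ acts on $V_{ij}$ as the scalar $\lambda_i\lambda_j$. In a simple algebra, every $V_{ij}$ is nonzero.

### 2.2. Complementarity concepts

The **Q**-, **GUS**-, and $\mathbf R_0$-properties were defined above. The transformation $L$ has the **P**-property if $x=0$ is the only element that operator commutes with $Lx$ and satisfies $x\circ Lx\le0$. For every linear $L$, by [8],
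$$\mathbf{GUS}\Rightarrow\mathbf P\Rightarrow\mathbf R_0. \tag{2.1}$$

PROPOSITION 2.1 ([7, Proposition 3.1 and Corollary 3.4]).

(a) *Suppose $L(K)\subseteq K$. Then $L\in\mathbf R_0$ if and only if $\langle Lu,u\rangle>0$ for all primitive idempotents $u$, if and only if $\langle Lx,x\rangle>0$ for all $0\ne x\ge0$. These conditions imply $L\in\mathbf Q$.*

(b) *If $L\in\overline{Aut(K)}\cap\mathbf Q$, then $L\in Aut(K)$.*

### 2.3. Automorphisms

Let $Aut(V)$ be the group of algebra automorphisms. Its elements are orthogonal, and they are exactly the elements of $Aut(K)$ that fix $e$. (A cone automorphism fixing $e$ preserves the idempotents, which are the extreme points of $\{0\le x\le e\}$, and their orthogonality. Hence it preserves squares.) Thus each $g\in Aut(K)$ has the form $P_ak$ with $a>0$ and $k\in Aut(V)$.

It follows that $g^T\in Aut(K)$, that $g$ preserves ranks and permutes the simple ideals, and that
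$$P_{gx}=gP_xg^T,\qquad (gx)^{-1}=g^{-T}x^{-1},\qquad \det(gx)=\det(ge)\det x; \tag{2.2}$$
see [5, Sections III.4 and III.5]. The first identity gives $gV_{\operatorname{supp}x}=V_{\operatorname{supp}gx}$.

A *derivation* is a linear map $D$ with $D(x\circ y)=Dx\circ y+x\circ Dy$. Every commutator $[L_x,L_y]$ is a derivation. A derivation is skew-adjoint, so its operator norm $\|D\|$ equals its spectral radius, and $\exp(D)\in Aut(V)$. We write $\log$ for the principal logarithm of an operator with no eigenvalue in $(-\infty,0]$.

For an idempotent $f$ and $\xi\in V(f,\frac12)$, the *Frobenius transformation* $\tau_f(\xi)=\exp(L_\xi+2[L_\xi,L_f])$ belongs to $Aut(K)$. If $x=x_1+x_{1/2}+x_0$ is decomposed with respect to $f$, then [5, Lemma VI.3.1]
$$\tau_f(\xi)x=x_1+\big(x_{1/2}+2\xi\circ x_1\big)+\Big(x_0+2(e-f)\circ\big(\xi\circ x_{1/2}+\xi\circ(\xi\circ x_1)\big)\Big), \tag{2.3}$$
where the three terms lie in $V(f,1)$, $V(f,\frac12)$, and $V(f,0)$.

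## 3. Congruences of cone automorphisms

Put
$$\mathcal R:=Aut(K)\cap\mathbf R_0 .$$
For $g\in Aut(K)$, we call $g^TLg$ *congruent* to $L$. An element $x$ solves $\mathrm{LCP}(g^TLg,K,g^Tq)$ exactly when $gx$ solves $\mathrm{LCP}(L,K,q)$. Hence congruence preserves both $\mathbf Q$ and $\mathcal R$.

LEMMA 3.1. *Let $f$ be an idempotent, and let $x\ge0$ have the same rank as $f$. Suppose that $x_1=P_fx$ is invertible in $V_f$. Then $x=\tau_f(\xi)x_1$, where $\xi\in V(f,\frac12)$ is the unique solution of $2\xi\circ x_1=x_{1/2}$.*

*Proof.* By (2.3), $\tau_f(-\xi)x=x_1+y_0$ with $y_0\in V(f,0)$. Comparing ranks gives $y_0=0$. ∎

LEMMA 3.2. *Let $L\in Aut(K)$, and let $f$ be an idempotent such that $P_fLf$ is invertible in $V_f$. Then there is a transformation $g=\tau_f(\xi)^T$ such that $g^TLg$ maps $V_f$ onto itself and agrees there with $P_fL$. If $L\in\mathcal R$, the hypothesis holds for every nonzero idempotent $f$.*

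*Proof.* By Lemma 3.1, some $\tau=\tau_f(\xi)$ satisfies $\tau Lf=P_fLf$. This element has support $f$, so $\tau LV_f=V_f$. By (2.3), $P_f\tau=P_f$, and therefore $g=\tau^T$ fixes $V_f$ pointwise. On $V_f$ we get $g^TLg=\tau L=P_f\tau L=P_fL$.

Now let $L\in\mathcal R$ and $0\ne x\in K_f$. We have $f\ge\varepsilon x$ for some $\varepsilon>0$, so $\langle Lf,x\rangle\ge\varepsilon\langle Lx,x\rangle>0$. Thus $P_fLf$ is interior to $K_f$. ∎

We also need a version for several idempotents. Let $f_1,\dots,f_\ell$ be nonzero orthogonal idempotents with sum $e$. Then $V$ is the orthogonal sum of the *blocks*
$$W_{\alpha\alpha}=V_{f_\alpha},\qquad W_{\alpha\beta}=V(f_\alpha,\tfrac12)\cap V(f_\beta,\tfrac12)\quad(\alpha<\beta).$$
Order the blocks by $(\alpha,\beta)\preceq(\alpha',\beta')$ if $\alpha\le\alpha'$ and $\beta\le\beta'$. An operator is *triangular* if it maps each block into the sum of that block and the blocks below it. It is *unitriangular* if, in addition, its diagonal blocks are identities. The unitriangular operators form a group. A triangular operator is invertible exactly when its diagonal blocks are.

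LEMMA 3.3. *For $L\in\mathcal R$, there is a unitriangular $N\in Aut(K)$ such that $N^TLN$ is triangular.*

*Proof.* Put $h_\beta=f_1+\dots+f_\beta$. If $g\in Aut(K)$ preserves $V_h$, then $g^T$ preserves $K_{e-h}$, so $g$ preserves $V(h,0)^\perp$. The blocks $\preceq(\alpha,\beta)$ add up to $V_{h_\beta}\cap V(h_\alpha,0)^\perp$. Hence a cone automorphism that preserves every $V_{h_\beta}$ is triangular.

Next, every $g=\tau_{h_\beta}(\xi)^T$ is unitriangular. For $\gamma\le\beta$, it fixes $V_{h_\gamma}$ pointwise. For $\gamma>\beta$, we have $g^T(e-h_\gamma)=e-h_\gamma$, so $g$ preserves $K_{h_\gamma}$. Thus $g$ is triangular. Each block lies in a single Peirce space of $h_\beta$, so (2.3) shows that the diagonal blocks of $g$ are identities.

Now apply Lemma 3.2 with $f=h_1,\dots,h_{\ell-1}$ in turn, each time to the transformation produced by the previous step. Step $\beta$ makes $V_{h_\beta}$ invariant. On that space the new transformation is $P_{h_\beta}$ times the old one, so the spaces $V_{h_\gamma}$ with $\gamma<\beta$ stay invariant. Take $N$ to be the product of the transformations used. ∎

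LEMMA 3.4. *If $L\in\mathcal R$, then $Lp=p^{-1}$ for some $p>0$. Consequently, $L=P_akP_a$ with $a=p^{-1/2}$ and $k\in Aut(V)\cap\mathbf R_0$.*

*Proof.* For $\varepsilon>0$, the map $x\mapsto(Lx+\varepsilon e)^{-1}$ sends $\{0\le x\le\varepsilon^{-1}e\}$ continuously into itself. Brouwer's theorem gives $x_\varepsilon>0$ with $Lx_\varepsilon+\varepsilon e=x_\varepsilon^{-1}$. Then $\langle Lx_\varepsilon,x_\varepsilon\rangle\le r$, so $x_\varepsilon$ is bounded by Proposition 2.1(a). Hence $x_\varepsilon^{-1}$ is also bounded as $\varepsilon\to0$, and any limit point $p$ has the required properties. Finally, $k=P_a^{-1}LP_a^{-1}$ lies in $\mathcal R$ and fixes $e$. ∎

## 4. Global solvability

The rank two case is the result of Mondal and Balaji [10]. We include a short proof of the form we need.

LEMMA 4.1. *Let $V$ be simple of rank two and $L\in Aut(K)$. If $\langle Lc,c\rangle=0$ for a primitive idempotent $c$, then $\mathrm{LCP}(L,K,q)$ is unsolvable for some $q$ with $\det q<0$.*

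*Proof.* Put $c'=e-c$. Then $Lc=\alpha c'$ and $L^Tc=\beta c'$ with $\alpha,\beta>0$. The map $Jx=\operatorname{tr}(x)e-x$ is a self-adjoint algebra automorphism that interchanges the two members of each Jordan frame. Let $A=\beta J-L$. Since $A^Tc=0$, the range of $A$ lies in $c^\perp$.

Every $q\in c^\perp\setminus Rc'$ has $\det q<0$. Let $x$ solve the problem for such a $q$, and put $y=Lx+q$. As $q\notin K\cup(-K)$, both $x$ and $y$ are nonzero. Hence $y=\mu Jx$ with $\mu>0$. Pairing $q=\mu Jx-Lx$ with $c$ gives $(\mu-\beta)\langle x,c'\rangle=0$. If $\langle x,c'\rangle=0$, then $x\in Rc$ and $q\in Rc'$, which is excluded. So $\mu=\beta$ and $q=Ax$.

Suppose that all these problems are solvable. Then the convex cone $A(K)$ contains $c^\perp\setminus Rc'$. Since $\dim c^\perp\ge2$, we get $A(K)=c^\perp$. Thus $\ker A$ is one-dimensional. Also, $-Ae=Ax_0$ for some $x_0\geq 0$, so $\ker A$ contains $p=e+x_0>0$.

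The cone automorphism $S=\beta^{-1}JL$ satisfies $Sp=p$ and $Sc=(\alpha/\beta)c$. Choose $\varepsilon>0$ with $\varepsilon c\le p$. Applying $S^n$ gives $\varepsilon(\alpha/\beta)^nc\le p$ for all integers $n$, and so $\alpha=\beta$. Now $\ker A$ contains the independent vectors $c$ and $p$, a contradiction. ∎

As in Murty's argument for the orthant, we treat the general case with vectors $q$ that have exactly one negative eigenvalue.

THEOREM 4.2. *On any Euclidean Jordan algebra, $Aut(K)\cap\mathbf Q\subseteq\mathbf R_0$.*

*Proof.* Let $L\in Aut(K)\cap\mathbf Q$. Suppose that $L$ sends a simple ideal $V'$, with unit $e'$, to a different ideal. Let $x$ solve the problem for $q=e-2e'$. Since $Lx+q\ge q$, complementarity forces $x\in V'$. But then the $V'$-component of $Lx+q$ is $-e'$, which is impossible. So $L$ preserves every simple ideal, and we may assume that $V$ is simple.

Suppose, for a contradiction, that $\langle Lc,c\rangle=0$ for a primitive idempotent $c$.

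*Step 1: an invariant face of rank two.* The elements $Lc$ and $L^Tc$ are positive multiples of primitive idempotents $u_1,u_2\in V(c,0)$. There is a primitive idempotent $c'\in V(c,0)$ orthogonal to neither of them. Indeed, if $\langle u_1,u_2\rangle>0$, take $c'=u_1$. Otherwise, by simplicity, choose $w\in V(u_1,\frac12)\cap V(u_2,\frac12)$ with $w^2=u_1+u_2$, and take $c'=\frac12(u_1+u_2+w)$.

Put $f=c+c'$. Then $P_fLc$ is a positive multiple of $c'$. An element of $K_f$ orthogonal to $P_fLf=P_fLc+P_fLc'$ is therefore a multiple of $c$, and it is zero because $\langle Lc',c\rangle>0$. So $P_fLf$ is invertible in $V_f$. By Lemma 3.2, after a congruence we may assume that
$$LV_f=V_f,\qquad\langle Lc,c\rangle=0.$$

Lemma 4.1 gives $q_0\in V_f$, with one positive and one negative eigenvalue, for which $\mathrm{LCP}(L|_{V_f},K_f,q_0)$ is unsolvable. Put $f'=e-f$ and $q_t=q_0+tf'$ for $t>0$. Let $x_t$ solve $\mathrm{LCP}(L,K,q_t)$, and put $y_t=Lx_t+q_t$. If $x_t\in V_f$, then applying $P_f$ to $y_t$ shows that $x_t$ solves the unsolvable problem. Hence
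$$\langle x_t,f'\rangle>0\quad\text{for all }t>0. \tag{4.1}$$

*Step 2: $x_t$ has rank one.* Let $c_-$ be the primitive idempotent belonging to the negative eigenvalue of $q_0$. Choose $\lambda>0$ with $q_t+\lambda c_->0$, and put $h=\operatorname{supp}x_t$. Since $P_hy_t=0$ and $y_t\ge q_t$,
$$\lambda P_hc_-\ge P_h(q_t+\lambda c_-).$$
The right side is interior to $K_h$. The left side has rank at most one, because $P_h$ is a limit of cone automorphisms. So $x_t=\sigma_tu_t$ with $\sigma_t>0$ and $u_t$ a primitive idempotent.

*Step 3: an eigenvector equation.* We omit the index $t$ for the moment and put $v=\sigma Lu$, so that $q=y-v$. As $y$ and $u$ operator commute and $y\circ u=0$,
$$P_qu=P_yu-2\big([L_y,L_u]v+v\circ(y\circ u)\big)+P_vu=P_vu=\langle v,u\rangle v.$$
Thus
$$P_{q_t}u_t=\mu_tLu_t\quad\text{for some }\mu_t\ge0. \tag{4.2}$$

*Step 4: large $t$.* Complementarity gives $\langle q_t,u_t\rangle\le0$, so $t\langle u_t,f'\rangle\le\|q_0\|$. Along a sequence $t\to\infty$, the $u_t$ therefore converge to a primitive idempotent $u_\infty\in V_f$. Applying $P_f$ to (4.2) gives
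$$P_{q_0}P_fu_t=\mu_tP_fLu_t.$$
The left side is bounded, and $P_fLu_t\to Lu_\infty\ne0$. So $\mu_t$ is bounded along this sequence.

On the other hand, $LV_f=V_f$ implies $L^Tf'\in K_{f'}$. Hence $L^Tf'\le\gamma f'$ for some $\gamma>0$. Pairing (4.2) with $f'$ gives
$$t^2\langle u_t,f'\rangle=\mu_t\langle u_t,L^Tf'\rangle\le\gamma\mu_t\langle u_t,f'\rangle.$$
By (4.1), $t^2\le\gamma\mu_t$. This contradicts the boundedness of $\mu_t$. ∎

## 5. Algebra automorphisms

An algebra automorphism with the $\mathbf R_0$-property does not have the eigenvalue $-1$, but the converse fails already on $\mathcal S^3$ [7, Theorem 4.2 and Example 8]. In this section we find the exact condition.

For $k\in Aut(V)$, define
$$m(k)=\min\{\langle ku,u\rangle: u\text{ a primitive idempotent}\}\in[0,1].$$
The function $m$ is continuous, and $k\in\mathbf R_0$ exactly when $m(k)>0$. For an orthogonal operator $k$, let $\theta(k)\in[0,\pi]$ be the largest absolute value of the argument of an eigenvalue. For $0\le\delta\le\pi$, we have $\theta(k)\le\delta$ if and only if $\langle kx,x\rangle\ge\cos\delta\,\|x\|^2$ for all $x$. We write $\|\cdot\|_F$ for the Frobenius norm of an operator.

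The first step of the next proof is an instance of Ozols's observation [13] that a critical point of the displacement function of an isometry gives an invariant geodesic.

LEMMA 5.1. *Let $k\in Aut(V)$ and $m(k)=\cos^2(\delta/2)$ with $0\le\delta<\pi$.*

(a) *We have $\theta(k)=\delta$.*

(b) *There is $k'\in Aut(V)$ with $m(k')>0$ such that $\log k-\log k'$ is a derivation and*
$$\|\log k\|_F^2\ge\|\log k'\|_F^2+2\delta^2.$$

*Proof.* If $\delta=0$, then $k$ fixes all primitive idempotents, so $k=I$ and both claims hold. This covers rank one. We now assume $\delta>0$ and prove (a) by induction on the rank. Put $m=m(k)$, and let $u$ attain the minimum. The function
$$F(x)=\langle kx,x\rangle-m\|x\|^2$$
is nonnegative on elements of rank one and vanishes at $u$. For $h\in V(u,\frac12)$, (2.3) gives the curve of rank one elements
$$\tau_u(th)u=u+th+t^2h_0,\qquad h_0:=h^2-\tfrac12\|h\|^2u\in V(u,0). \tag{5.1}$$

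*Step 1: an invariant plane.* By Lemma 3.1, and since $m<1$, we can write $ku=m\,\tau_u(tw)u$ with $t>0$, $w\in V(u,\frac12)$, and $\|w\|^2=2$. The element $u'=w^2-u$ has trace one, and by (5.1) it is a limit of rank one elements of $K$. So it is a primitive idempotent orthogonal to $u$. With $f=u+u'$ and $s=u-u'$, we have
$$s,w\in V_f,\qquad s^2=w^2=f,\qquad s\circ w=0.$$
Taking traces gives $m(1+t^2)=1$, so $t=\tan(\delta/2)$. Thus $ku=u(\delta)$, where
$$u(\varphi):=\tfrac12(f+\cos\varphi\,s+\sin\varphi\,w).$$

The derivative of $F$ along (5.1) vanishes at $u$. This says that $ku+k^{-1}u$ is orthogonal to $V(u,\frac12)$. Also $\langle k^{-1}u,u\rangle=m$. Lemma 3.1 now yields $k^{-1}u=u(-\delta)$.

Both $u(-\delta)+u$ and its image $u+u(\delta)$ have support $f$, so $kf=f$. The equations $ku=u(\delta)$ and $ku(-\delta)=u$ then give
$$ks=\cos\delta\,s+\sin\delta\,w,\qquad kw=-\sin\delta\,s+\cos\delta\,w. \tag{5.2}$$
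In particular, $\theta(k)\ge\delta$, and $k$ preserves the three Peirce spaces of $f$.

*Step 2: a derivation.* Let $R=[L_w,L_s]$. By (5.2), $kRk^{-1}=[L_{kw},L_{ks}]=R$. We have $Rs=w$ and $Rw=-s$. Further, $R$ vanishes on $V(f,0)$ and on the orthogonal complement of $\operatorname{span}\{s,w\}$ in $V_f$. For the latter, note that $y\circ z=\frac12\langle y,z\rangle f$ for traceless $y,z\in V_f$.

On $E=V(f,\frac12)$, the operators $S=2L_s$ and $T=2L_w$ are anticommuting self-adjoint involutions, and $2R=TS$. So $2R$ is orthogonal on $E$, has square $-I$, and interchanges the eigenspaces $E_\pm=\ker(S\mp I)$. Hence
$$\exp(\delta R)=\cos(\delta/2)I+2\sin(\delta/2)R\quad\text{on }E.$$
Define $k'=\exp(-\delta R)k\in Aut(V)$. It commutes with $R$ and fixes $f$, $s$, and $w$. Therefore it preserves $E_+$ and $E_-$.

*Step 3: proof of (a).* On $V(f,0)$, the induction hypothesis gives $\theta(k|_{V(f,0)})\le\delta$, unless this space is zero.

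If $y\in V_f$ is traceless and $\|y\|^2=2$, then $\frac12(f+y)$ is a primitive idempotent. So $\frac14(2+\langle ky,y\rangle)\ge m$, that is, $\langle ky,y\rangle\ge\cos\delta\,\|y\|^2$. Together with $kf=f$, this gives $\theta(k|_{V_f})\le\delta$.

Finally, let $h\in E_+$. Then $u\circ h=\frac12h$ and $u'\circ h=0$, so $h_0\in V(f,0)$. The three terms in (5.1) thus lie in different Peirce spaces of $f$, and
$$0\le F(u+th+t^2h_0)=t^2F(h)+t^4F(h_0)\quad\text{for all }t.$$
Hence $\langle kh,h\rangle\ge m\|h\|^2$. Since $\langle kh,h\rangle=\cos(\delta/2)\langle k'h,h\rangle$, we obtain
$$\langle k'h,h\rangle\ge\cos(\delta/2)\|h\|^2.$$
The same holds on $E_-$, because $k'$ commutes with $2R$. Thus $\theta(k'|_E)\le\delta/2$. The commuting factor $\exp(\delta R)$ has eigenvalues $\exp(\pm i\delta/2)$ on $E$, so $\theta(k|_E)\le\delta$. This proves (a).

*Step 4: proof of (b).* For $0\le t\le\delta$, put $k_t=\exp(tR)k'$. The skew-adjoint operator $\log k'+tR$ has norm $t$ on $\operatorname{span}\{s,w\}$, at most $(\delta+t)/2$ on $E$, and at most $\delta$ on the orthogonal complement of these spaces. So it equals $\log k_t$, and $\theta(k_t)\le\delta$. In particular, $\log k=\log k'+\delta R$.

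By (a), the conditions $m(k_t)>0$ and $m(k_t)\ge\cos^2(\delta/2)$ define the same subset of $[0,\delta]$. This subset is open and closed and contains $\delta$. Hence $m(k')>0$.

The operators $\log k'$ and $R$ are orthogonal in the Frobenius inner product. Indeed, on $E$ the first preserves $E_\pm$ and the second interchanges them, while on each of the other two spaces just listed one of them vanishes. As $\|R\|_F^2\ge2$, (b) follows. ∎

THEOREM 5.2. *An algebra automorphism $k$ has the $\mathbf R_0$-property if and only if $k=\exp(D)$ for a derivation $D$ with $\|D\|<\pi$. Consequently,*
$$\mathcal R=\{P_a\exp(D)P_a:\ a>0,\ D\text{ a derivation},\ \|D\|<\pi\}.$$

*Proof.* Suppose $m(k)>0$. Iterating Lemma 5.1(b) gives automorphisms $k^{(0)}=k,k^{(1)},k^{(2)},\dots$ such that each $\log k-\log k^{(j)}$ is a derivation and
$$2\sum_j\theta(k^{(j)})^2\le\|\log k\|_F^2.$$
Thus $\log k^{(j)}\to0$. So $\log k$ is a limit of derivations, hence a derivation, and its norm is $\theta(k)<\pi$.

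Conversely, let $D$ be a derivation with $\|D\|<\pi$. By Lemma 5.1(a), the conditions $m(\exp(tD))>0$ and $m(\exp(tD))\ge\cos^2(\|D\|/2)$ define the same subset of $[0,1]$. It is open and closed and contains $0$, so it contains $1$.

The description of $\mathcal R$ follows from Lemma 3.4 and invariance under congruence. ∎

## 6. A uniform estimate

We first show that an element of $\mathcal R$ has no negative eigenvalue, beginning with eigenvectors of small rank.

LEMMA 6.1. *Let $L\in\mathcal R$ and $\lambda>0$. Then no nonzero $z$ of rank at most two satisfies $Lz=-\lambda z$.*

*Proof.* Suppose that such a $z$ exists, and scale $L$ so that $\lambda=1$. As $z\notin K\cup(-K)$, it has one positive and one negative eigenvalue. By (2.2), $L$ preserves $V_{\operatorname{supp}z}$. Restricting to this subalgebra, we may assume that $r=2$ and $\det z<0$.

From $\det(Lz)=\det z$ and (2.2), $L$ preserves the determinant. Take $p>0$ with $Lp=p^{-1}$; then $\det p=1$. For suitable real $\alpha,\beta$,
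$$\det(p+tz)=1+\alpha t-|\det z|\,t^2,\qquad \langle L(p+tz),p+tz\rangle=2+\beta t-\|z\|^2t^2.$$
Let $t_-<0<t_+$ and $s_-<0<s_+$ be the roots of these two polynomials. We have $p+tz\in K$ for $t\in[t_-,t_+]$. Since $\|z\|^2\ge2|\det z|$,
$$|s_-s_+|=\frac2{\|z\|^2}\le\frac1{|\det z|}=|t_-t_+|.$$
So one of $s_\pm$ lies in $[t_-,t_+]$. This gives a nonzero $x\in K$ with $\langle Lx,x\rangle=0$, a contradiction. ∎

PROPOSITION 6.2. *If $L\in\mathcal R$, then $L$ has no negative eigenvalue, and $L+P_b$ is invertible for every $b>0$.*

*Proof.* The second claim follows from the first, applied to $P_{b^{-1/2}}LP_{b^{-1/2}}$.

Write $L=P_a\exp(D)P_a$ as in Theorem 5.2. Then
$$G_t=P_{a^t}\exp(tD)P_{a^t}\qquad(0\le t\le1)$$
is a real analytic path in $\mathcal R$ from $I$ to $L$. Suppose that some $G_t$ has a negative eigenvalue, and let $t_0>0$ be the least such $t$.

Let $\mathfrak g=\{Z:\exp(\sigma Z)\in Aut(K)\text{ for all real }\sigma\}$ be the Lie algebra of the closed linear group $Aut(K)$. The function $Z_t=\log G_t$ is real analytic on $[0,t_0)$ and lies in the subspace $\mathfrak g$ for small $t$. Hence $Z_t\in\mathfrak g$ for all $t\in[0,t_0)$.

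Extend the polynomial $\det$ to the complexification $V_{\mathbb C}$, and let
$$\mathcal X=\{\zeta\in V_{\mathbb C}:\partial_\zeta^2\det\equiv0\},$$
where $\partial_\zeta$ is the directional derivative. This set is closed, and is invariant under complex scaling and conjugation. It contains every $v\in V$ of rank one, because $\det(p+\sigma v)=\det p\cdot\det(e+\sigma P_{p^{-1/2}}v)$ is affine in $\sigma$ for all $p>0$. So if $Z\in\mathfrak g$ and $u$ is a primitive idempotent, then $\exp(\sigma Z)u\in\mathcal X$ for all real $\sigma$. By analyticity, this holds for all complex $\sigma$.

Fix $t<t_0$. Among the eigenvalues of $Z_t$ with largest imaginary part, let $\nu_t$ have the largest real part. We claim that $\nu_t$ has an eigenvector in $\mathcal X$. For $\sigma=\varepsilon-i$ with $\varepsilon>0$ small, $\operatorname{Re}(\sigma\nu_t)>\operatorname{Re}(\sigma\nu)$ for every other eigenvalue $\nu$. The primitive idempotents span $V$, so one of them, $u$, has a nonzero component $\hat u$ in the generalized eigenspace of $\nu_t$. Let $j$ be maximal with $(Z_t-\nu_tI)^j\hat u\ne0$. Then
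$$\lim_{n\to\infty}\ \frac{j!\,\exp(-n\sigma\nu_t)}{(n\sigma)^j}\,\exp(n\sigma Z_t)u=(Z_t-\nu_tI)^j\hat u,$$
and the limit is an eigenvector in $\mathcal X$. This proves the claim.

We thus have unit vectors $\zeta_t\in\mathcal X$ with $G_t\zeta_t=\exp(\nu_t)\zeta_t$. As $t\uparrow t_0$, a conjugate pair of eigenvalues of $G_t$ approaches the negative real axis, so $\operatorname{Im}\nu_t\to\pi$. Passing to a limit gives $0\ne\zeta\in\mathcal X$ and $\lambda>0$ with $G_{t_0}\zeta=-\lambda\zeta$.

After multiplying $\zeta$ by $i$ if necessary, $z=\zeta+\bar\zeta$ is a nonzero real eigenvector for $-\lambda$. Each term in the expansion of $(\partial_\zeta+\partial_{\bar\zeta})^3$ contains $\partial_\zeta^2$ or $\partial_{\bar\zeta}^2$, so $\partial_z^3\det\equiv0$. The polynomial $\sigma\mapsto\det(e+\sigma z)$ therefore has degree at most two. Its degree is the rank of $z$, which contradicts Lemma 6.1. ∎

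PROPOSITION 6.3. *For each $L\in\mathcal R$, there is a constant $C$ such that*
$$\|z\|\le C\,\|(L+P_b)z\|\qquad\text{for all }z\in V\text{ and all }b>0.$$

*Proof.* Otherwise, there are unit vectors $z_n$ and elements $b_n>0$ with $(L+P_{b_n})z_n\to0$. Write $b_n=\sum_i\lambda_{i,n}c_{i,n}$ with $0<\lambda_{1,n}\le\dots\le\lambda_{r,n}$. Pass to a subsequence along which $z_n\to z$, the Jordan frames converge to a Jordan frame $\{c_i\}$, and all products and quotients of two eigenvalues converge in $[0,\infty]$. Put
$$d_{ij}=\lim_n\lambda_{i,n}\lambda_{j,n},\qquad w=Lz.$$
The Peirce projections depend continuously on the frame. So, with respect to $\{c_i\}$,
$$w_{ij}=-d_{ij}z_{ij}\ \text{ if }d_{ij}<\infty,\qquad z_{ij}=0\ \text{ if }d_{ij}=\infty. \tag{6.1}$$

Call $i$ and $j$ equivalent if $\lambda_{i,n}/\lambda_{j,n}$ has a finite positive limit. The classes are consecutive intervals $I_1<\dots<I_\ell$. Put $f_\alpha=\sum_{i\in I_\alpha}c_i$, and form the blocks $W_{\alpha\beta}$ of Section 3. On a given block, the $d_{ij}$ are all zero, all finite and positive, or all infinite. Let $U_0$, $U_1$, $U_\infty$ be the sums of the blocks of these three kinds. By (6.1),
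$$z\in U_0+U_1,\qquad w\in U_1+U_\infty.$$

If one block is strictly below another, the quotient of their products $\lambda_{i,n}\lambda_{j,n}$ tends to zero. Hence a block strictly below a block of $U_0+U_1$ lies in $U_0$. Likewise, a block strictly above a block of $U_1+U_\infty$ lies in $U_\infty$.

Take $N$ from Lemma 3.3, so that $T=N^TLN\in\mathcal R$ is triangular. Put $z'=N^{-1}z$ and $w'=N^Tw=Tz'$. As $N$ is unitriangular, the preceding paragraph gives
$$z'-z\in U_0,\qquad w'-w\in U_\infty. \tag{6.2}$$
Let $B=W_{\alpha\beta}$ be maximal among the blocks in which $z'$ has a nonzero component. Then $w'_B=T_Bz'_B\ne0$, where $T_B$ is the corresponding diagonal block of $T$. Since $z'\in U_0+U_1$ and $w'\in U_1+U_\infty$, we conclude that $B\subseteq U_1$.

There is $b=\sum\mu_ic_i>0$ with $\mu_i\mu_j=d_{ij}$ for all $i\in I_\alpha$, $j\in I_\beta$. If $\alpha=\beta$, take $\mu_i=\sqrt{d_{ii}}$ on $I_\alpha$. If $\alpha<\beta$, fix $i_0\in I_\alpha$ and take $\mu_i=\lim\lambda_{i,n}/\lambda_{i_0,n}$ on $I_\alpha$ and $\mu_j=d_{i_0j}$ on $I_\beta$. Set the remaining $\mu_i$ equal to one.

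By (6.1) and (6.2), $T_Bz'_B=-P_bz'_B$. So the triangular operator $T+P_b$ has a singular diagonal block. This contradicts Proposition 6.2. ∎

## 7. A characterization of global uniqueness and solvability

We use the scaling point of Nesterov and Todd [12]. Given $x,x'>0$, put
$$b=P_{x^{-1/2}}\Big[\big(P_{x^{1/2}}(x')^{-1}\big)^{1/2}\Big]>0.$$
By (2.2), $P_bx=(x')^{-1}$, and taking inverses gives $P_bx'=x^{-1}$. Hence
$$(x')^{-1}-x^{-1}=P_b(x-x'). \tag{7.1}$$

THEOREM 7.1. *Let $V$ be any Euclidean Jordan algebra. For $L\in\overline{Aut(K)}$, the following are equivalent:*

(i) *$L$ has the **GUS**-property, and the solution of $\mathrm{LCP}(L,K,q)$ is a globally Lipschitz function of $q$.*

(ii) *$L$ has the **GUS**-property.*

(iii) *$L$ has the **P**-property.*

(iv) *$L$ has the $\mathbf R_0$-property.*

(v) *$L$ has the **Q**-property.*

(vi) *$L=P_a\exp(D)P_a$, where $a>0$ and $D$ is a derivation of spectral radius less than $\pi$.*

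*The pair $(a,D)$ in (vi) is unique.*

*Proof.* The implications (i) ⇒ (ii) ⇒ (iii) ⇒ (iv) ⇒ (v) follow from (2.1) and Proposition 2.1(a). If (v) holds, then $L\in Aut(K)$ by Proposition 2.1(b), and $L\in\mathcal R$ by Theorem 4.2. Theorem 5.2 then gives (vi).

Assume (vi). By Theorem 5.2, $L\in\mathcal R$, so solutions exist for every $q$. Let $x$ and $x'$ be any solutions for $q$ and $q'$, and put $y=Lx+q$ and $y'=Lx'+q'$. For $\varepsilon>0$, consider the standard smoothing
$$x_\varepsilon=\tfrac12\Big(x-y+\sqrt{(x-y)^2+4\varepsilon^2e}\Big)>0.$$
In a common Jordan frame of $x$ and $y$, one checks that $x_\varepsilon\to x$ and $\varepsilon^2x_\varepsilon^{-1}=x_\varepsilon-(x-y)\to y$ as $\varepsilon\to0$. Thus
$$q_\varepsilon:=\varepsilon^2x_\varepsilon^{-1}-Lx_\varepsilon\to q.$$
Define $x'_\varepsilon$ and $q'_\varepsilon$ in the same way. By (7.1), there is $b_\varepsilon>0$ with
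$$q'_\varepsilon-q_\varepsilon=(L+P_{\varepsilon b_\varepsilon})(x_\varepsilon-x'_\varepsilon).$$
Proposition 6.3 gives $\|x_\varepsilon-x'_\varepsilon\|\le C\|q_\varepsilon-q'_\varepsilon\|$, with $C$ depending only on $L$. Letting $\varepsilon\to0$, we obtain
$$\|x-x'\|\le C\|q-q'\|.$$
This gives both uniqueness and Lipschitz continuity, and so (i) holds.

Finally, if $L$ is as in (vi), then $p=a^{-2}$ satisfies $Lp=p^{-1}$. For two solutions $p,p'>0$ of this equation, (7.1) gives $(L+P_b)(p-p')=0$ with $b>0$. So $p=p'$ by Proposition 6.2. Thus $L$ determines $a$, and then $D=\log(P_a^{-1}LP_a^{-1})$. ∎

COROLLARY 7.2. *For $L\in Aut(V)$, conditions (i)–(v) hold if and only if $-1$ is not an eigenvalue of $L$ and $\log L$ is a derivation.*

*Proof.* Combine Theorems 5.2 and 7.1. ∎

On $\mathcal L^n$, an algebra automorphism has the form $\operatorname{diag}(1,U)$ with $U$ orthogonal, and $\operatorname{diag}(0,S)$ is a derivation for every skew-symmetric $S$. The condition on $\log L$ is therefore automatic there, and we recover [7, Theorem 5.1].

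COROLLARY 7.3. *For a self-adjoint $L\in\overline{Aut(K)}$, conditions (i)–(v) hold if and only if $L$ is positive definite.*

*Proof.* A positive definite $L$ satisfies (iv). Conversely, if $L=P_a\exp(D)P_a$ as in (vi), then $L^T=P_a\exp(-D)P_a$. Uniqueness gives $D=0$, so $L=P_a^2$. ∎

Every quadratic representation is a self-adjoint element of $\overline{Aut(K)}$, so this contains item (3) of the Introduction.

*Remark.* On complex Hermitian matrices, the derivations are the maps $X\mapsto i[H,X]$ with $H$ Hermitian. For $L(X)=AXA^*$, condition (vi) says that $A=BUB$, where $B$ is Hermitian positive definite and $U$ is unitary with spectrum in an open half circle. This is the known symmetric polar decomposition of a sectorial matrix; see Wang, Chen, Khong, and Qiu [15]. Theorem 5.2 extends that decomposition to all symmetric cones.

## Concluding Remarks

We have shown that, in the closure of the automorphism group of any symmetric cone, solvability for all $q$ forces uniqueness and Lipschitz dependence on $q$. We have also parametrized the transformations in this class for which it happens. This settles the first problem posed in [7] and the part of the second that concerns cone automorphisms.

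The theorem does not extend to all $L$ with $L(K)\subseteq K$. On $R^2_+$, the matrix with all entries equal to one has the $\mathbf R_0$-property, yet $q=(-1,-1)$ gives a segment of solutions. The relation between **Q** and $\mathbf R_0$ in that larger class is not treated here. Our Lipschitz constant comes from a compactness argument, and we give no explicit bound for it.
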